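# Realizability of Multivariate Dependence Decompositions

Claude

*Autonomous unpublished manuscript*

***Abstract*— In learning with side information, the joint dependence splits into a Markov and a conditional transition operator with orthogonal images. We ask which pairs of operators come from a probability distribution. First, we show that every finite-rank pair with orthogonal images does, up to isometry, when the joint dependence has Hilbert–Schmidt norm at most $1/\sqrt2$, regardless of the number of modes. Hence Horn's inequalities form the complete mode-by-mode chain rule in this regime. Then, we prove that once the norm exceeds an absolute constant, all but a fraction $2^{-r^2}$ of the pairs with $r$ comparable modes come from no distribution on any finite alphabets. These results determine the realizable radius in every Schatten norm up to an absolute constant. We also show that unrealizable pairs already occur with four modes.**

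## I. Introduction

Modal decompositions represent the dependence between two variables by the singular functions of a conditional expectation operator [1]. Xu and Zheng [2] extended this approach to a data variable $X$, a label $Y$, and side information $S$. They split the transition operator from $X$ to $(S,Y)$ into a Markov part and a conditional part, and showed that the two have orthogonal images. Under weak dependence, this orthogonality expresses the chain rule of mutual information. Such conditional operators have since been used for neural feature learning [3], conditional independence testing [4], and distributed estimation [5].

These works start from a distribution and derive its geometry. It is natural to ask for a converse: is orthogonality the only law that the two operators obey? The corresponding question for entropy led to the non-Shannon inequalities [6]. For two variables, the singular values compatible with given features are the subject of the Lancaster problem, which originates in [7], and the admissible matrices on fixed alphabets are described in [1]. With three variables, one must also prescribe the relative position of two systems of modes. A Gaussian model does not achieve this, because it adds infinitely many polynomial modes to the prescribed ones. Perturbing a product distribution does, but with $r$ modes the direct Cauchy–Schwarz bound keeps the probabilities nonnegative only for dependence of norm $O(r^{-1/2})$. We know of no earlier converse that is uniform in $r$.

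In this paper, we show that such a converse holds in the weak dependence regime of [2], with an absolute constant, and fails beyond it. In particular, every pair with $\chi^2$-information at most $1/2$ is realized exactly, with a binary label. This characterizes the possible singular values of the three operators. In contrast, when the $\chi^2$-information exceeds another absolute constant, most pairs with $r$ comparable modes are not realizable, although their maximal correlation can be as small as $O(r^{-1/2})$. The construction rests on a theorem of Ball and Prodromou on sections of the cube [8]. The impossibility result combines spectral sparsification [9] with a counting argument.

## II. Notations

### A. Transition Operators

All alphabets are finite, and values of $X$ or of $(S,Y)$ with zero probability are discarded. For a vector-valued feature $\psi$ of $Z$, let $\Lambda_\psi\triangleq\mathbb E[\psi(Z)\psi^{\mathrm T}(Z)]$. We write $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{S_p}$ for the operator, Frobenius and Schatten norms, and $\preceq$ for the semidefinite order.

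Following [2], the norm of a joint function is taken in $L^2(P_XP_{S,Y})$. The centered likelihood ratio is
$$\tilde\ell(x,s,y)\triangleq\frac{P_{X,S,Y}(x,s,y)}{P_X(x)P_{S,Y}(s,y)}-1,$$
and $\|\tilde\ell\|^2$ is the $\chi^2$-information between $X$ and $(S,Y)$. The joint, Markov and conditional transition operators are
$$\tau_{\mathsf J}f\triangleq\mathbb E[f(X)|S,Y]-\mathbb E[f(X)],\qquad \tau_{\mathsf M}f\triangleq\mathbb E[f(X)|S]-\mathbb E[f(X)],$$
and $\tau_{\mathsf C}\triangleq\tau_{\mathsf J}-\tau_{\mathsf M}$. By [2, Theorem 1], the last two have orthogonal images, so
$$\tau_{\mathsf J}^*\tau_{\mathsf J}=\tau_{\mathsf M}^*\tau_{\mathsf M}+\tau_{\mathsf C}^*\tau_{\mathsf C}.\tag{1}$$

### B. Profiles

Two operators with a common domain and orthogonal images are determined, up to isometries and their common kernel, by their Gram matrices. This motivates the following definition.

**Definition 1.** *A* profile *of order $r$ is a pair $(M,C)$ of positive semidefinite $r\times r$ matrices with $J\triangleq M+C\succ0$. A distribution $P_{X,S,Y}$* contains *$(M,C)$ if some $f\colon\mathcal X\to\mathbb R^r$ satisfies*
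$$\mathbb E[f(X)]=0,\quad \Lambda_f=I,\quad \Lambda_{\tau_{\mathsf M}f}=M,\quad \Lambda_{\tau_{\mathsf C}f}=C.\tag{2}$$
*It* realizes *$(M,C)$ if, in addition, $\|\tilde\ell\|^2=\operatorname{tr}J$.*

To interpret the last condition, let $h\triangleq\tau_{\mathsf J}f$. The projection of $\tilde\ell(\cdot,s,y)$ onto the span of $f$ is $f^{\mathrm T}h(s,y)$. Hence (2) gives
$$\|\tilde\ell\|^2=\operatorname{tr}J+\|\tilde\ell-f^{\mathrm T}h\|^2.\tag{3}$$
A realization therefore has the prescribed modes and no others.

Every distribution with $\tilde\ell\neq0$ realizes a profile, obtained by taking $f$ to be an orthonormal basis of $(\ker\tau_{\mathsf J})^\perp$. The nonzero eigenvalues of $J,M,C$ are then the squared nonzero singular values of $\tau_{\mathsf J},\tau_{\mathsf M},\tau_{\mathsf C}$. Since conditional expectation is a contraction, $J\preceq I$ is necessary for realizability. Realizability is unchanged when $M$ and $C$ are conjugated by the same orthogonal matrix.

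### C. Tools

We use three published results.

**Fact 1** ([8]). *For every subspace $\mathcal V$ of $\mathbb R^r$, there is a random vector $U\in\mathcal V\cap[-1,1]^r$ such that $\mathbb E[\langle U,v\rangle^2]\ge\|v\|^2$ for all $v\in\mathcal V$.*

**Fact 2** ([9]). *For each $\delta\in(0,1)$ there is an integer $\kappa$ with the following property. For every finitely valued $Z$ and every $\psi\colon\mathcal Z\to\mathbb R^n$, there are weights $a(z)\ge0$, at most $\kappa n$ of them nonzero, with*
$$\Lambda_\psi\preceq\sum_z a(z)\psi(z)\psi^{\mathrm T}(z)\preceq(1+\delta)\Lambda_\psi .$$

The third is Horn's conjecture, proved by Klyachko [10] and by Knutson and Tao [11]. Let $\mathcal T_r$ be the collection of Horn triples of subsets of $\{1,\dots,r\}$, as defined in [12, (8)–(9)].

**Fact 3** ([12, Theorems 1 and 3]). *Nonincreasing vectors $\alpha,\beta,\gamma\in\mathbb R^r$ are the spectra of real symmetric matrices $A$, $B$, $A+B$ if and only if $\sum_i\gamma_i=\sum_i\alpha_i+\sum_i\beta_i$ and*
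$$\sum_{i\in\mathcal I_3}\gamma_i\le\sum_{i\in\mathcal I_1}\alpha_i+\sum_{i\in\mathcal I_2}\beta_i\quad\text{for all }(\mathcal I_1,\mathcal I_2,\mathcal I_3)\in\mathcal T_r .$$

## III. Realization Under Weak Dependence

### A. Realization of Profiles

Our first result shows that, under weak dependence, (1) is the only constraint on the operators. Its proof appears in Appendix A.

**Theorem 1.** *Let $(M,C)$ be a profile of any order $r$, with $\operatorname{tr}J=\epsilon^2\le1/2$. Then it is realized by a distribution with $|\mathcal X|=2r$, $|\mathcal S|=O(r^2)$, and a uniform binary label $Y$ independent of $S$. Moreover,*
$$\max_{x,s,y}|\tilde\ell(x,s,y)|\le\sqrt2\,\epsilon .\tag{4}$$

**Remark 1.** Weak dependence is defined by $\|\tilde\ell\|\le\epsilon$ in [2], and by a uniform bound on $\tilde\ell$ in [5]. By (4), the two definitions admit the same profiles, up to a factor $\sqrt2$ in $\epsilon$.

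### B. Spectral Chain Rule

Taking traces in (1) gives the local chain rule [2, (18)]. We can now describe every relation among the individual modes.

**Corollary 1.** *Let $\rho,\bar\sigma,\sigma\in\mathbb R^r$ be nonnegative and nonincreasing, with $\rho_r>0$ and $\sum_i\rho_i^2\le1/2$. Up to zero entries, they are the singular values of $\tau_{\mathsf J},\tau_{\mathsf M},\tau_{\mathsf C}$ for some distribution if and only if $\sum_i\rho_i^2=\sum_i\bar\sigma_i^2+\sum_i\sigma_i^2$ and*
$$\sum_{i\in\mathcal I_3}\rho_i^2\le\sum_{i\in\mathcal I_1}\bar\sigma_i^2+\sum_{i\in\mathcal I_2}\sigma_i^2\quad\text{for all }(\mathcal I_1,\mathcal I_2,\mathcal I_3)\in\mathcal T_r.\tag{5}$$

Necessity follows from Fact 3 and $J=M+C$, without any weak dependence assumption. For sufficiency, Fact 3 supplies a profile with these spectra, and Theorem 1 realizes it.

For example, let $r=2$ and suppose the bivariate spectra $\rho$ and $\bar\sigma$ are known. The information $\sigma_1^2$ carried by the best single feature, given the side information, can then take exactly the values
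$$\max_{i=1,2}(\rho_i^2-\bar\sigma_i^2)\le\sigma_1^2\le\rho_1^2-\bar\sigma_2^2+\min\{0,\rho_2^2-\bar\sigma_1^2\}.$$

## IV. Realization Beyond Weak Dependence

### A. Commuting Profiles

Strong dependence is no obstacle when the two components share their features. The following elementary result is proved in Appendix B.

**Proposition 1.** *Every profile with $MC=CM$, $C\succ0$ and $J\prec I$ is realizable.*

This includes the bivariate case $M=0$. The obstructions below thus come from the relative position of the Markov and conditional modes.

### B. Generic Profiles

For $0<\lambda\le1/2$, consider the profiles of order $r$ whose joint modes have comparable strengths:
$$\mathcal K_{r,\lambda}\triangleq\{(M,C)\colon 0\preceq M\preceq\lambda I\preceq J\preceq2\lambda I\}.$$
This is a convex body in the space of pairs of symmetric matrices. Its members satisfy $J\preceq I$ and $\lambda r\le\operatorname{tr}J\le2\lambda r$. By Theorem 1, all of them are realizable when $\lambda r\le1/4$. The next theorem, proved in Appendix C, shows that very few are once $\lambda r$ is a large constant.

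**Theorem 2.** *There is an absolute constant $L\geq 1$ such that the following holds whenever $\lambda\le1/2$ and $\lambda r\ge L$. For every profile in $\mathcal K_{r,\lambda}$ outside a subset of relative volume at most $2^{-r^2}$, every distribution that contains the profile satisfies*
$$\|\tilde\ell\|^2>(1+1/L)\operatorname{tr}J.\tag{6}$$
*In particular, these profiles are not realizable.*

The theorem places no bound on the alphabet sizes or on the smallest probability. Its proof compresses an arbitrary realization to a matrix with $O(r)$ rows and columns. Nonnegativity of probabilities forces this matrix to be nearly sparse, and there are too few such matrices.

By (3) and (6), a generic profile must be accompanied by further modes that carry a constant fraction of the dependence. This order is correct, as shown in Appendix D.

**Proposition 2.** *Every profile with $M\preceq I/2$ and $C\preceq I/2$ is contained in a distribution with $\|\tilde\ell\|^2\le4\operatorname{tr}J$.*

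### C. Realizable Radius

For $1\le p\le\infty$, let $\epsilon_p(r)$ be the supremum of the $\epsilon$ such that every profile of order at most $r$ with $\|J^{1/2}\|_{S_p}\le\epsilon$ is realizable. The choice $p=2$ is the weak dependence condition of [2], while $p=\infty$ bounds the maximal correlation.

**Corollary 2.** *For all $r\ge1$ and $1\le p\le\infty$,*
$$\frac1{\sqrt2}\le\frac{\epsilon_p(r)}{\min\{1,\ r^{1/p-1/2}\}}\le\sqrt{2L}.$$
*Hence the radius is bounded away from zero, uniformly in $r$, if and only if $p\le2$.*

The lower bound follows from Theorem 1 and $\|\cdot\|_{S_2}\le\max\{1,r^{1/2-1/p}\}\|\cdot\|_{S_p}$. For the upper bound, the necessity of $J\preceq I$ gives $\epsilon_p(r)\le1$, which suffices if $p\le2$ or $r<2L$. Otherwise, Theorem 2 with $\lambda=L/r$ gives an unrealizable profile with $\|J^{1/2}\|_{S_p}\le\sqrt{2L}\,r^{1/p-1/2}$.

### D. An Obstruction With Four Modes

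The constant $L$ given by our proof is very large. A different argument, presented in Appendix E, shows that the failure already occurs in low dimension.

**Theorem 3.** *There is a profile of order $4$ with $0\prec M\prec J\prec I$ that is not realizable.*

**Remark 2.** Among profiles with $J\prec I$, the largest bound on $\operatorname{tr}J$ that guarantees realizability therefore lies in $[1/2,4)$. We do not determine its value. Also, Theorems 2 and 3 concern the operators themselves. They leave open whether the spectral conditions of Corollary 1 remain sufficient under strong dependence.

## Appendix

### A. Proof of Theorem 1

We first turn the inequality in Fact 1 into an exact statement.

**Lemma 1.** *If $0\preceq N\preceq I$, then $N=\mathbb E[UU^{\mathrm T}]$ for a random vector $U\in[-1,1]^r$ with at most $r(r+1)/2+1$ values.*

*Proof.* Let $W$ be symmetric, with positive part $W_+$. Apply Fact 1 to the range of $W_+$, and call the resulting vector $U'$. Then
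$$\operatorname{tr}(WN)\le\operatorname{tr}W_+\le\mathbb E[U'^{\mathrm T}WU']\le\max_{u\in[-1,1]^r}u^{\mathrm T}Wu .$$
Thus no hyperplane separates $N$ from the compact convex set $\operatorname{conv}\{uu^{\mathrm T}\colon u\in[-1,1]^r\}$, so $N$ belongs to it. Carathéodory's theorem bounds the number of values. □

We may assume $J=\operatorname{diag}(\rho_1^2,\dots,\rho_r^2)$ with $\rho_i>0$. The matrices
$$N_1\triangleq J^{-1/2}MJ^{-1/2},\qquad N_2\triangleq J^{-1/2}CJ^{-1/2}$$
are positive semidefinite and sum to $I$. Let $U_1,U_2$ be the vectors given by Lemma 1. Let $B$ be uniform on $\{1,2\}$, let $E$ and $Y$ be uniform signs, and take these five variables independent. Define
$$S\triangleq\begin{cases}(1,EU_1),&B=1,\\(2,U_2),&B=2,\end{cases}\qquad u(S,Y)\triangleq\begin{cases}EU_1,&B=1,\\YU_2,&B=2.\end{cases}$$
Then $u\in[-1,1]^r$ and $\mathbb E[u]=0$. In addition, $\mathbb E[u|S]=u\,\mathbf 1_{\{B=1\}}$. Hence $\mathbb E[u|S]$ and $u-\mathbb E[u|S]$ have second moment matrices $N_1/2$ and $N_2/2$.

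On $\mathcal X\triangleq\{1,\dots,r\}\times\{\pm1\}$, set
$$P_X(i,a)\triangleq\frac{\rho_i^2}{2\epsilon^2},\qquad f(i,a)\triangleq\frac{a\epsilon}{\rho_i}\,e_i,$$
where $e_i$ is the $i$-th coordinate vector. Then $\mathbb E[f(X)]=0$ and $\Lambda_f=I$. Finally, define
$$P_{X,S,Y}((i,a),s,y)\triangleq P_X(i,a)\,P_{S,Y}(s,y)\bigl(1+\sqrt2\,\epsilon\,a\,u_i(s,y)\bigr).$$
This is nonnegative because $\sqrt2\epsilon\le1$. Since $a$ and $u$ have zero means, its marginals are $P_X$ and $P_{S,Y}$, and (4) holds.

By construction, $\tilde\ell=f^{\mathrm T}\sqrt2J^{1/2}u$. Therefore $\tau_{\mathsf J}f=\sqrt2J^{1/2}u$, and
$$\Lambda_{\tau_{\mathsf M}f}=J^{1/2}N_1J^{1/2}=M,\qquad\Lambda_{\tau_{\mathsf C}f}=J^{1/2}N_2J^{1/2}=C.$$
The last term of (3) vanishes, so the profile is realized. □

### B. Proof of Proposition 1

We may assume that $M$ and $J$ are diagonal. Index the coordinates of $\mathbb R^{r+1}$ by $0,\dots,r$, and set
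$$v\triangleq e_1+\dots+e_r,\qquad R\triangleq\exp\bigl(\theta(ve_0^{\mathrm T}-e_0v^{\mathrm T})\bigr),\qquad q\triangleq Re_0 .$$
The matrix $R$ is orthogonal, and $q$ has positive entries for small $\theta>0$.

For $D=\operatorname{diag}(d_1,\dots,d_r)$ with $0\le d_i<1$, let $K\triangleq R(1\oplus D)R^{\mathrm T}$. Then $K_{xx}\ge q_x^2$, and for distinct $i,j\ge1$,
$$K_{0i}=(1-d_i)\theta+O(\theta^3),\qquad K_{ij}=\Bigl(1-\frac{d_i+d_j}2\Bigr)\theta^2+O(\theta^4).$$
So $K$ has positive entries for small $\theta$. With $f_i(x)\triangleq R_{xi}/q_x$, the function
$$q_xK_{xx'}q_{x'}=q_x^2q_{x'}^2\bigl(1+f^{\mathrm T}(x)Df(x')\bigr)$$
is a joint distribution. Both marginals equal $(q_x^2)_x$, under which $\mathbb E f=0$ and $\Lambda_f=I$.

Form a Markov chain $X-Y-S$, using $D=J^{1/2}$ for $(X,Y)$ and $D=(MJ^{-1})^{1/2}$ for $(Y,S)$, with a common small $\theta$. Then $\tilde\ell=f^{\mathrm T}(x)J^{1/2}f(y)$ and $\tau_{\mathsf M}f=M^{1/2}f(S)$. By (1) and (3), this realizes $(M,C)$. □

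### C. Proof of Theorem 2

Fix $\delta=10^{-9}$, take $\kappa$ from Fact 2, and put $m\triangleq3\kappa r\ge\kappa(r+2)$. We will choose an absolute constant $\gamma\in(0,\delta]$ and set $L\triangleq\gamma^{-2}$. The assumptions then give
$$1\le\lambda^{-1/2}\le\gamma\sqrt r.\tag{7}$$

Call a profile in $\mathcal K_{r,\lambda}$ *admissible* if it is contained in a distribution with $\|\tilde\ell\|^2\le(1+\gamma^2)\operatorname{tr}J$. We bound the volume of the admissible profiles in the linear coordinates $A_1\triangleq M/\lambda$ and $A_2\triangleq J/\lambda$.

*1) Compression:* Fix an admissible profile, such a distribution, and $f$ as in (2). Put $Z_1\triangleq S$ and $Z_2\triangleq(S,Y)$. For $b=1,2$, let $\tilde\ell_b$ be the centered likelihood ratio of $(X,Z_b)$, and define
$$h_b(z)\triangleq\mathbb E[f(X)|Z_b=z],\qquad\Delta_b(x,z)\triangleq\tilde\ell_b(x,z)-f^{\mathrm T}(x)h_b(z).$$
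Then $\Lambda_{h_b}=\lambda A_b$. Since $\Delta_1$ is the average of $\Delta_2$ under $P_{Y|S}$, (3) gives
$$\|\Delta_1\|^2\le\|\Delta_2\|^2\le2\gamma^2\lambda r .$$

Let $\alpha(x)^2\triangleq\sum_b\mathbb E[\Delta_b(x,Z_b)^2]$, and apply Fact 2 to the feature $(1,f,\alpha)$ of $X$. We obtain at most $m$ nonzero weights $a(x)$. The diagonal blocks of the resulting inequality give
$$\sum_xa(x)\le2,\qquad I\preceq\sum_xa(x)f(x)f^{\mathrm T}(x)\preceq(1+\delta)I,\qquad\sum_xa(x)\alpha(x)^2\le8\gamma^2\lambda r .$$

Next, let $\beta_b(z)^2\triangleq\sum_xa(x)\Delta_b(x,z)^2$, so that $\sum_b\mathbb E[\beta_b(Z_b)^2]=\sum_xa(x)\alpha(x)^2$. For each $b$, apply Fact 2 to the feature $(1,h_b,\beta_b)$ of $Z_b$. We obtain at most $m$ nonzero weights $c_b(z)$, with
$$\sum_zc_b(z)\le2,\qquad\lambda A_b\preceq\sum_zc_b(z)h_b(z)h_b^{\mathrm T}(z)\preceq(1+\delta)\lambda A_b,$$
and $\sum_{b,z}c_b(z)\beta_b(z)^2\le16\gamma^2\lambda r$.

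Keeping the symbols of nonzero weight and padding with zeros, define:

- $F\in\mathbb R^{m\times r}$, with rows $\sqrt{a(x)}\,f^{\mathrm T}(x)$;
- $V_b\in\mathbb R^{r\times m}$, with columns $\sqrt{c_b(z)/\lambda}\,h_b(z)$, and $V\triangleq[V_1\ V_2]$;
- $G\in\mathbb R^{m\times2m}$, with entries $\sqrt{a(x)c_b(z)/\lambda}$;
- $T\in\mathbb R^{m\times2m}$, with entries $\sqrt{a(x)c_b(z)/\lambda}\,\tilde\ell_b(x,z)$.

Since $A_1\preceq I$ and $A_2\preceq2I$, the bounds above yield
$$\|V\|_{\rm op}\le2,\qquad\|V_bV_b^{\mathrm T}-A_b\|_{\rm F}\le2\delta\sqrt r,\qquad\|T-FV\|_{\rm F}\le4\gamma\sqrt r.\tag{8}$$
The matrix $U\triangleq F(F^{\mathrm T}F)^{-1/2}$ satisfies $U^{\mathrm T}U=I$ and $\|F-U\|_{\rm op}\le\delta/2$. As $\|V\|_{\rm F}\le2\sqrt r$ and $\gamma\le\delta$, we get
$$\|T-UV\|_{\rm F}\le5\delta\sqrt r.\tag{9}$$

*2) Counting:* Since $\tilde\ell_b\ge-1$, we have $|T_{ij}|\le T_{ij}+2G_{ij}$. By (7) and (8),
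$$\|T\|_{\rm op}\le3+4\gamma\sqrt r\le7\gamma\sqrt r,\qquad\|G\|_{\rm op}\le\sqrt{8/\lambda}\le3\gamma\sqrt r .$$
Pairing $T+2G$ with the all-ones vectors gives
$$\sum_{i,j}|T_{ij}|\le\sqrt2\,m\,\|T+2G\|_{\rm op}\le B,\qquad B\triangleq19\gamma m\sqrt r .$$

We now use a standard covering of the $\ell_1$ ball (cf. [13]). Round each entry of $T$ toward zero to a multiple of $\eta\triangleq\delta^2r/B$, and call the result $\hat T$ the *code* of the profile. Each error is at most $\min\{\eta,|T_{ij}|\}$, so $\|T-\hat T\|_{\rm F}^2\le\eta B=\delta^2r$. With (9), this gives
$$\|\hat T-UV\|_{\rm F}\le6\delta\sqrt r.\tag{10}$$

The matrix $\hat T/\eta$ has $2m^2$ integer entries, whose absolute values sum to at most $s\triangleq B/\eta=361\gamma^2m^2/\delta^2$. The number of such matrices is at most
$$\gamma^{-s}\Bigl(\sum_{k\in\mathbb Z}\gamma^{|k|}\Bigr)^{2m^2}=\exp\left(9\kappa^2r^2\Bigl[\frac{361\gamma^2}{\delta^2}\ln\frac1\gamma+2\ln\frac{1+\gamma}{1-\gamma}\Bigr]\right).$$
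The bracket tends to zero with $\gamma$. We fix $\gamma$, independently of $r$ and $\lambda$, so that there are at most $2^{r^2}$ codes.

*3) Decoding:* Suppose two admissible profiles have the same code, and mark the second with primes. By (10), $\|UV-U'V'\|_{\rm F}\le12\delta\sqrt r$. We have
$$\|UV-U'V'\|_{\rm F}^2=\|V\|_{\rm F}^2+\|V'\|_{\rm F}^2-2\operatorname{tr}(V^{\mathrm T}U^{\mathrm T}U'V').$$
The contraction $U^{\mathrm T}U'$ is a convex combination of orthogonal matrices. Hence some orthogonal $O$ satisfies $\|V-OV'\|_{\rm F}\le12\delta\sqrt r$. By (8),
$$\|A_b-OA_b'O^{\mathrm T}\|_{\rm F}\le(4\cdot12+2+2)\,\delta\sqrt r=52\delta\sqrt r,\qquad b=1,2.\tag{11}$$

Every rotation is the exponential of a skew-symmetric matrix of operator norm at most $\pi$, and the exponential is 1-Lipschitz on skew-symmetric matrices. The usual volume bound thus gives a $\delta$-net of the orthogonal group, in operator norm, of size at most
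$$2(1+2\pi/\delta)^{r(r-1)/2}\le(7/\delta)^{n/2},\qquad n\triangleq r(r+1).$$
Replacing $O$ by a point of this net adds at most $4\delta\sqrt r$ to (11).

Choose one representative profile for each code that occurs. Since $56\sqrt2<80$, the admissible pairs $(A_1,A_2)$ are covered by at most $2^{r^2}(7/\delta)^{n/2}$ Euclidean balls of radius $80\delta\sqrt r$, in a space of dimension $n$.

*4) Volumes:* A ball of radius $t$ in $\mathbb R^n$ has volume at most $(2\pi et^2/n)^{n/2}$. Each of our balls therefore has volume at most $(2\pi e\cdot6400\,\delta^2/r)^{n/2}$.

In our coordinates, $\mathcal K_{r,\lambda}$ is a product of two operator-norm balls of radius $1/2$. Let $\Gamma$ be an $r\times r$ matrix of independent standard Gaussians, so that $\mathbb E\|\Gamma\|_{\rm op}\le2\sqrt r$ [14]. By Markov's inequality, $(\Gamma+\Gamma^{\mathrm T})/(16\sqrt r)$ has operator norm at most $1/2$ with probability at least $1/2$. Its density on the symmetric matrices is at most $(64r/2\pi)^{n/4}$. Hence the product of the two balls has volume at least $\frac14\bigl(2\pi/(64r)\bigr)^{n/2}$.

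The relative volume of the covering balls is therefore at most
$$4\cdot2^{r^2}\,(7\cdot64\cdot6400\,e\,\delta)^{n/2}\le4\cdot2^{r^2}\,10^{-n}\le2^{-r^2}.$$
Every profile outside these balls satisfies (6). □

### D. Proof of Proposition 2

Let $(\mu_{1,i},v_{1,i})$ and $(\mu_{2,i},v_{2,i})$, $i=1,\dots,r$, be orthonormal eigensystems of $M$ and $C$. Take $X=(b,i,a)$ uniform on $\{1,2\}\times\{1,\dots,r\}\times\{\pm1\}$, and set $f(X)\triangleq a\sqrt r\,v_{b,i}$. Then $\mathbb E f=0$ and $\Lambda_f=I$.

With probability $2\mu_{b,i}$, disclose $X$ by setting $(S,Y)=(X,*)$ if $b=1$ and $(S,Y)=(*,X)$ if $b=2$. Otherwise set $(S,Y)=(*,*)$.

By symmetry in $a$, $\tau_{\mathsf M}f$ equals $f(X)$ when $S=X$ and is zero otherwise. Likewise, $\tau_{\mathsf C}f$ equals $f(X)$ when $Y=X$ and is zero otherwise. Their second moment matrices are $M$ and $C$. Finally, with $W=(S,Y)$,
$$1+\|\tilde\ell\|^2=\sum_{x,w}P_{X|W}(x|w)P_{W|X}(w|x)\le1+\sum_{b,i,a}2\mu_{b,i}=1+4\operatorname{tr}J,$$
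since the symbol $(*,*)$ contributes at most $1$. □

### E. Proof of Theorem 3

We use the following standard structure of nonnegative projections.

**Lemma 2.** *If an orthogonal projection has nonnegative entries, then its range has an orthonormal basis of nonnegative vectors with disjoint supports.*

*Proof.* Split the matrix into irreducible diagonal blocks. Each nonzero block is a projection whose largest eigenvalue is simple, by the Perron–Frobenius theorem. It therefore has rank one, and its range is spanned by a positive vector. □

Let $\Pi_j$ be the projection of $\mathbb R^4$ onto the first $j$ coordinates, $j=0,\dots,4$. For an orthogonal matrix $O$ to be chosen, put $\Pi_j'\triangleq O\Pi_jO^{\mathrm T}$. For $0<\eta<1$, define
$$D\triangleq\operatorname{diag}(\eta^4,\eta^3,\eta^2,\eta),\qquad M\triangleq I-ODO^{\mathrm T},\qquad J\triangleq I-\eta^4D .$$
Then $0\prec M\prec J\prec I$. As $\eta\to0$,
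$$M^{\lceil\eta^{\,j-9/2}\rceil}\to\Pi_j',\qquad J^{\lceil\eta^{\,j-17/2}\rceil}\to\Pi_j,\qquad j=0,\dots,4.\tag{12}$$
Suppose that $(M,J-M)$ is realizable along a sequence $\eta\to0$. We show that this is impossible for a suitable $O$.

*1) A nonnegative basis:* In a realization, let $\phi\triangleq(1,f)\in\mathbb R^5$. By (3),
$$\phi^{\mathrm T}(x)(1\oplus J)\phi(x')=\mathbb E\bigl[(1+\tilde\ell(x,S,Y))(1+\tilde\ell(x',S,Y))\bigr]\ge0 .$$
The same holds for $M$, using the likelihood ratio of $(X,S)$. Since $\Lambda_\phi=I$, the matrices $Q$ with $\phi^{\mathrm T}(x)Q\phi(x')\ge0$ for all $x,x'$ are closed under products. They thus include $1\oplus J^n$ and $1\oplus M^n$ for all $n\ge1$.

By Carathéodory's theorem for cones, $I=\sum_{k=1}^{15}w_kw_k^{\mathrm T}$, where each $w_k$ is a nonnegative multiple of a value of $\phi$. These vectors are bounded. Passing to a subsequence and using (12), we obtain limits with
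$$\sum_kw_kw_k^{\mathrm T}=I,\qquad w_k^{\mathrm T}Qw_l\ge0,$$
for all $k,l$ and every $Q$ among $Q_j\triangleq1\oplus\Pi_j$ and $Q_j'\triangleq1\oplus\Pi_j'$.

Since $Q_4=I$, the Gram matrix of the $w_k$ is a nonnegative projection of rank five. By Lemma 2, the nonzero $w_k$ lie on five mutually orthogonal rays. These rays give an orthonormal basis of $\mathbb R^5$ in which every $Q_j$ and $Q_j'$ has nonnegative entries. We work in this basis.

*2) Counting parameters:* The following description of nested nonnegative projections parallels that of Soules bases [15]. Let $q$ be the nonnegative unit vector spanning the range of $Q_0=Q_0'$, and let $s$ be the number of its nonzero entries.

Let $\mathcal B_j$ be the basis of the range of $Q_j$ given by Lemma 2. The matrix of $Q_{j-1}$ in this basis is a nonnegative projection of corank one. So $\mathcal B_{j-1}$ arises from $\mathcal B_j$ by deleting one vector, or by merging two vectors $u,u'$ into $u\cos\theta+u'\sin\theta$ with $0<\theta<\pi/2$.

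Call a vector *inactive* if it is orthogonal to $q$. Since $q$ stays in every range, a deleted vector is inactive, and a merge satisfies
$$\langle u,q\rangle\sin\theta=\langle u',q\rangle\cos\theta .$$
Hence either both merged vectors are inactive, or neither is and $\theta$ is determined by $q$. There are $5-s$ inactive vectors in $\mathcal B_4$. Each merge of inactive vectors lowers their number by one and leaves at least one. The chain therefore has at most $\max\{4-s,0\}$ free angles, and the same holds for the chain $Q_j'$.

After finitely many discrete choices, the two chains thus depend smoothly on at most
$$(s-1)+2\max\{4-s,0\}$$
parameters. This number is at most five when $s\ge2$. The chains determine $O$ up to signs, because $O_{ij}$ is the inner product of unit vectors spanning the ranges of $Q_i-Q_{i-1}$ and $Q_j'-Q_{j-1}'$. The orthogonal group of $\mathbb R^4$ has dimension six. Hence $s=1$, unless $O$ lies in a fixed set $\mathcal N$ of Haar measure zero.

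When $s=1$, the other four basis vectors form an orthonormal basis of $q^\perp=\mathbb R^4$ in which all $\Pi_j,\Pi_j'$ are nonnegative. Every product of these projections then has nonnegative trace.

*3) A negative trace:* Words in positive semidefinite matrices can have negative trace [16], and we need a simple instance. Take linearly independent unit vectors $a,a',z$ with pairwise inner products $-1/4$. Choose coordinates and $O$ so that $\Pi_1,\Pi_2,\Pi_1',\Pi_2'$ project onto the spans of $\{a\}$, $\{a,z\}$, $\{a'\}$, $\{a',z\}$, respectively. The two planes meet in the line through $z$, so $(\Pi_2\Pi_2')^n\to zz^{\mathrm T}$ and
$$\operatorname{tr}\bigl(\Pi_1\Pi_1'(\Pi_2\Pi_2')^n\bigr)\to\langle a,a'\rangle\langle a',z\rangle\langle z,a\rangle=-\tfrac1{64}.$$
Fix $n$ for which this trace is negative. It remains negative on an open set of orthogonal matrices, and this set contains some $O\notin\mathcal N$. For that $O$ we have a contradiction, so the profile is unrealizable for all sufficiently small $\eta$. □

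## References

[1] S.-L. Huang, A. Makur, G. W. Wornell, and L. Zheng, "On universal features for high-dimensional learning and inference," arXiv:1911.09105, 2019.

[2] X. Xu and L. Zheng, "Multivariate feature extraction," in *58th Annual Allerton Conference on Communication, Control, and Computing*, 2022.

[3] X. Xu and L. Zheng, "Neural feature learning in function space," *Journal of Machine Learning Research*, vol. 25, no. 142, pp. 1–76, 2024.

[4] A. Fröhlich, V. Kostić, K. Lounici, D. Perazzo, D. Tiezzi, and M. Pontil, "Toward scalable and valid conditional independence testing with spectral representations," arXiv:2512.19510, 2025.

[5] X. Yuan, D. Tang, and S.-L. Huang, "Universal distributed feature extraction complementary to side information via H-score," arXiv:2610.16707, 2026.

[6] Z. Zhang and R. W. Yeung, "On characterization of entropy function via information inequalities," *IEEE Transactions on Information Theory*, vol. 44, no. 4, pp. 1440–1452, 1998.

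[7] H. O. Lancaster, "The structure of bivariate distributions," *Annals of Mathematical Statistics*, vol. 29, no. 3, pp. 719–736, 1958.

[8] K. M. Ball and M. Prodromou, "A sharp combinatorial version of Vaaler's theorem," *Bulletin of the London Mathematical Society*, vol. 41, no. 5, pp. 853–858, 2009.

[9] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM Journal on Computing*, vol. 41, no. 6, pp. 1704–1721, 2012.

[10] A. A. Klyachko, "Stable bundles, representation theory and Hermitian operators," *Selecta Mathematica*, vol. 4, pp. 419–445, 1998.

[11] A. Knutson and T. Tao, "The honeycomb model of $GL_n(\mathbb C)$ tensor products I: Proof of the saturation conjecture," *Journal of the American Mathematical Society*, vol. 12, no. 4, pp. 1055–1090, 1999.

[12] W. Fulton, "Eigenvalues, invariant factors, highest weights, and Schubert calculus," *Bulletin of the American Mathematical Society*, vol. 37, no. 3, pp. 209–249, 2000.

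[13] C. Schütt, "Entropy numbers of diagonal operators between symmetric Banach spaces," *Journal of Approximation Theory*, vol. 40, pp. 121–128, 1984.

[14] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001, pp. 317–366.

[15] L. Elsner, R. Nabben, and M. Neumann, "Orthogonal bases that lead to symmetric nonnegative matrices," *Linear Algebra and its Applications*, vol. 271, pp. 323–343, 1998.

[16] C. R. Johnson and C. J. Hillar, "Eigenvalues of words in two positive definite letters," *SIAM Journal on Matrix Analysis and Applications*, vol. 23, no. 4, pp. 916–928, 2002.
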